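\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{A Short Proof That L1 Cross Validation Ranks Compressed Sensing Reconstructions Under Mixed Gaussian And Impulse Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross validation (CV) chooses among compressed sensing reconstructions by testing them on measurements that were held back. For measurements hit by both Gaussian and impulse noise, Gurjarpadhye, Bhatnagar and Rajwade gave a formula for the probability that the $\ell_1$ CV errors of two reconstructions have the same order as their recovery errors. Their derivation goes through the folded Gaussian distribution and an iterated error-function integral, and it treats the impulses by an approximation whose error is not estimated. We give a short proof based on two identities for absolute values. Apart from moments of a standard Gaussian, the only integral evaluated is that of a cosine. The proof works in the exact noise model and yields an explicit error bound. This bound tends to zero as the number of CV measurements and the size of the impulses grow, with no relation required between the two.
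\end{abstract}

\textbf{Key:} Compressed sensing, Cross validation, Impulse noise, $\ell_1$ error, Normal approximation

\section{Introduction}
\label{sec:intro}
In compressed sensing (CS), a sparse signal $\bs{x}\in\mathbb{R}^N$ is estimated from $m\ll N$ noisy linear measurements $\bs{y}=\bs{\Phi x}+\bs{\eta}$ \cite{Candes}. An algorithm such as \textsc{Lasso} returns one estimate $\hat{\bs{x}}$ for each value of its regularization parameter. The user has to pick one of these without seeing the recovery error $\|\bs{x}-\hat{\bs{x}}\|_2$.

The work in \cite{Boufounos} makes this choice by cross validation (CV): $m_{cv}$ measurements are withheld from the algorithm, and the estimate that predicts them best is kept. For the $\ell_2$ prediction error, the noiseless case is analyzed in \cite{Ward}. The work in \cite{Zhang} allows Gaussian noise, and uses the central limit theorem (CLT) to find the probability that two estimates are ranked correctly. Gurjarpadhye, Bhatnagar and Rajwade \cite{GBR} add impulse noise and use the $\ell_1$ prediction error. Their main result \cite[Theorem 2]{GBR} gives the probability of a correct ranking as $F(\mu/\sigma)$, where $F$ is the standard Gaussian CDF and $\mu,\sigma$ are explicit. Their derivation is the only one we know of. It conditions on the sign of the impulse, drops the absolute values whenever an impulse occurs, and evaluates a double integral using the folded Gaussian mean and a quoted error-function integral.

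In this paper, we prove that theorem from the two identities
\begin{align}
|w+u|+|w-u| &= 2\max(|u|,|w|), \label{eq:max}\\
(|u|-|v|)^2 &= (u-v)^2-4(uv)^-, \label{eq:square}
\end{align}
where $u,v,w$ are real and $t^-:=\max(-t,0)$. The first turns the difference of the mean CV errors into the mean of a nonnegative quantity, which can be bounded by inspection. The second confines the variance calculation to the event that two residuals have opposite signs. Without an impulse, this event is a double wedge in the plane. With an impulse, it is rare. Thus the same two identities produce $\mu$ and $\sigma$ and control the effect of the impulses.

The plan of computing two moments and then using a normal approximation is that of \cite{Zhang,GBR}, and both identities are standard. The wedge integral is equivalent to Nabeya's formula for the absolute product moment of two Gaussians \cite{Nabeya}. We evaluate it in polar coordinates, which is one of the methods in \cite{Wellner}. The expected $\ell_1$ loss under outliers is also studied in \cite{Pesme}, by means of the folded Gaussian formula. The only result that we quote without proof is the Berry--Esseen form of the CLT.

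\section{Problem Formulation and Motivation}
\label{sec:problem}
We use the model of \cite{GBR}. The entries of $\bs{\Phi}$ are $\mathcal{N}(0,1/m)$, and the noise is
\[
\eta_i=n_i+B_iG_i,\qquad n_i\sim\mathcal{N}(0,\sigma_n^2/m),\qquad G_i\sim\mathcal{N}(\mu_g,\sigma_g^2),
\]
where $\mu_g>0$, $\Pr(B_i=1)=\Pr(B_i=-1)=b/2$, $\Pr(B_i=0)=1-b$ and $0\le b<1$. All these variables are independent. Two estimates $\hat{\bs{x}}^p,\hat{\bs{x}}^q$ are computed without the $m_{cv}$ withheld rows $(\bs{y}_{cv},\bs{\Phi}_{cv})$, so we condition on the estimates and regard them as fixed. Put
\[
\Delta\bs{x}^p:=\bs{x}-\hat{\bs{x}}^p,\quad
\varepsilon_p:=\|\Delta\bs{x}^p\|_2,\quad
\sigma_p:=\sqrt{\frac{\varepsilon_p^2+\sigma_n^2}{m}},\quad
\epsilon^p_{cv}:=\|\bs{y}_{cv}-\bs{\Phi}_{cv}\hat{\bs{x}}^p\|_1,
\]
and likewise for $q$. Let $\Delta\epsilon_{cv}:=\epsilon^p_{cv}-\epsilon^q_{cv}$ and $K_1:=\sqrt{2/\pi}$. Define $d$, $\theta\in[0,\pi]$ and $\rho_1$ by
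\[
d:=\frac{\|\hat{\bs{x}}^p-\hat{\bs{x}}^q\|_2}{\sqrt m},\qquad
\cos\theta:=\frac{\sigma_n^2+\langle\Delta\bs{x}^p,\Delta\bs{x}^q\rangle}{m\sigma_p\sigma_q},\qquad
\rho_1:=\cos\theta+\frac{2}{\pi}(\sin\theta-\theta\cos\theta),
\]
with $\theta:=0$ if $\sigma_p\sigma_q=0$. The parameters in the theorem of \cite{GBR} are
\begin{align}
\mu&:=m_{cv}\,\mu_0,\qquad\text{where }\mu_0:=(1-b)K_1(\sigma_p-\sigma_q), \label{eq:mu}\\
\sigma^2&:=m_{cv}\left[(1-b)(\sigma_p^2+\sigma_q^2-2\rho_1\sigma_p\sigma_q)+bd^2-\mu_0^2\right]. \label{eq:sigma}
\end{align}
Here we have corrected two misprints in the statement of \cite[Lemma 2]{GBR}. The sum $\varepsilon_p^2+\varepsilon_p^2$ there should be $\varepsilon_p^2+\varepsilon_q^2$, and $\rho_1$ carries a factor $\sigma_p\sigma_q$ that is rightly absent from its derivation. The quantity $\rho_2$ in that lemma is our $\cos\theta$, and its inverse tangent must be read as the angle $\theta\in[0,\pi]$.

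The theorem assumes that $\mu_g\gg\sigma_g,\sigma_n,\varepsilon_p,\varepsilon_q$. This makes $L:=\mu_g/\sqrt{\sigma_g^2+\sigma_p^2}$ large. We use the assumption only through
\begin{equation}
\tau:=\Pr\big(|G|<\sigma_p|Z|\big)\le 2F(-L)\le e^{-L^2/2},
\label{eq:tau}
\end{equation}
where $G$ is distributed as $G_i$, and $Z$ always denotes a standard Gaussian independent of everything else. The first inequality holds because the event forces one of $G\pm\sigma_pZ$ to be negative.

For a fixed pair with $\varepsilon_p>\varepsilon_q$, both $F(\mu/\sigma)$ and the probability of a correct ranking approach $1$ as $m_{cv}$ grows. The formula is most informative for pairs that are nearly tied, so we want an error bound that remains small for such pairs. This is why we compare the true mean and variance with $\mu$ and $\sigma^2$ up to \emph{relative} errors.

\section{Theoretical Results}
\label{sec:results}
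Lemma 1 treats the mean of $\Delta\epsilon_{cv}$, and Lemma 2 treats its variance. Together they give Theorem 1, which is the ranking theorem \cite[Theorem 2]{GBR} with an explicit error term. Theorem 2 is a separate addition on the confidence interval of \cite{GBR}.

\medskip
\textbf{Lemma 1:} If $\varepsilon_p\ge\varepsilon_q$, then
\[
0\le E[\Delta\epsilon_{cv}]-\mu\le m_{cv}\,b\,(\sigma_p-\sigma_q)\sqrt\tau. \quad\blacksquare
\]

\textbf{Lemma 2:} If $\varepsilon_p\ge\varepsilon_q$, then $\sigma^2\ge m_{cv}bd^2$ and
\[
(1-5\sqrt\tau)\,\sigma^2\le\Var(\Delta\epsilon_{cv})\le\sigma^2. \quad\blacksquare
\]

So $\mu$ never overstates the mean and $\sigma^2$ never understates the variance, whatever the size of the impulses.

\medskip
\textbf{Theorem 1:} Suppose that $\varepsilon_p\ge\varepsilon_q$, $\sigma>0$ and $\tau\le 1/100$. Let $\varrho:=\mu/\sigma$ and $\kappa:=m_{cv}d^2/\sigma^2$. Then
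\begin{equation}
\Big|\Pr\big(\epsilon^p_{cv}\ge\epsilon^q_{cv}\big)-F(\varrho)\Big|\le\frac{12\,\kappa^{3/2}}{\sqrt{m_{cv}}}+\frac{2\sqrt\tau}{1-b}.
\label{eq:main}
\end{equation}
The number $\kappa$ does not depend on $m$, $m_{cv}$, $\mu_g$ or $\sigma_g$, and $\kappa\le 1/b$ when $b>0$. $\blacksquare$

\medskip
The condition $\sigma>0$ only says that $\varrho$ is defined. For $b>0$, it holds whenever $\hat{\bs{x}}^p\ne\hat{\bs{x}}^q$. The two terms in \eqref{eq:main} correspond to the two hypotheses of \cite{GBR}. The first is small when $m_{cv}$ is large, and by \eqref{eq:tau} the second is small when the impulses are large. For fixed $b>0$, the error therefore tends to $0$ as $m_{cv},L\to\infty$ in any manner, uniformly over signals and pairs of distinct estimates. We have not optimized the constants, and the first term is not meant as a numerical estimate for small $m_{cv}$.

The other theorem of \cite{GBR} concerns a single estimate. It needs neither lemma.

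\medskip
\textbf{Theorem 2:} Fix $0<b<1$ and $t>0$, and let
\[
M:=b\mu_g+(1-b)K_1\sigma_p,\qquad
S:=\sigma_p\sqrt{1-(1-b)^2K_1^2}+\sqrt{b\big(\sigma_g^2+(1-b)\mu_g^2\big)}.
\]
If $m_{cv}\to\infty$ and $m_{cv}e^{-L^2}\to0$, then the probability that $|\epsilon^p_{cv}-m_{cv}M|\le t\sqrt{m_{cv}}\,S$ tends to $\mathrm{erf}(t/\sqrt2)$. $\blacksquare$

\medskip
Both $M$ and $S$ are affine in $\sigma_p$. Solving the inequality for $\sqrt m\,\sigma_p=\sqrt{\varepsilon_p^2+\sigma_n^2}$ gives the interval of \cite[Theorem 1]{GBR}.

\section{Proofs}
\label{sec:proof}
Take one withheld row $\bs{a}$, with noise $n+W$ where $W:=BG$, and set
\[
X:=\langle\bs{a},\Delta\bs{x}^p\rangle+n,\qquad
Y:=\langle\bs{a},\Delta\bs{x}^q\rangle+n,\qquad
D:=|X+W|-|Y+W|.
\]
Then $\Delta\epsilon_{cv}$ is a sum of $m_{cv}$ independent copies of $D$. The pair $(X,Y)$ is centered Gaussian and independent of $(B,G)$, with standard deviations $\sigma_p,\sigma_q$ and covariance $\sigma_p\sigma_q\cos\theta$. Also $X-Y\sim\mathcal{N}(0,d^2)$, and the triangle inequality gives
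\begin{equation}
|D|\le|X-Y|,\qquad |\sigma_p-\sigma_q|\le d.
\label{eq:triangle}
\end{equation}
We use the moments $E|Z|=K_1$, $E|Z|^3=2K_1$ and $E[Z^4]=3$.

\medskip
\textbf{Remark 1:} Let $T$ be the sum of $k$ independent copies of a nonconstant random variable $\xi$ with a finite third moment. The Berry--Esseen inequality states that, for all real $s$,
\[
\left|\Pr\left(\frac{T-E[T]}{\sqrt{\Var(T)}}<s\right)-F(s)\right|\le\frac{E|\xi-E[\xi]|^3}{2\sqrt k\,\Var(\xi)^{3/2}}.
\]
The constant $1/2$ is admissible by \cite{Tyurin,Shevtsova}.

\subsection{Proof of Lemma 1}
Since $X$ is symmetric and independent of $W$, identity \eqref{eq:max} gives $E|X+W|=E[\max(\sigma_p|Z|,|W|)]$. The same holds for $Y$ with $\sigma_q$, and we may use the same $Z$. Hence
\[
E[D]=E[H],\qquad H:=\max(\sigma_p|Z|,|W|)-\max(\sigma_q|Z|,|W|).
\]
As $\sigma_p\ge\sigma_q$, we have $0\le H\le(\sigma_p-\sigma_q)|Z|$. When $B=0$, the upper bound is attained, so this event contributes exactly $\mu_0$ to $E[H]$. When $B\neq0$, $H$ vanishes unless $|G|<\sigma_p|Z|$. By the Cauchy--Schwarz inequality,
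\begin{equation}
0\le E[D]-\mu_0\le b(\sigma_p-\sigma_q)\,E\big[|Z|\,\mathbf{1}_{\{|G|<\sigma_p|Z|\}}\big]\le b(\sigma_p-\sigma_q)\sqrt\tau.
\label{eq:mean}
\end{equation}
Multiplying by $m_{cv}$ gives the claim. $\blacksquare$

\subsection{Proof of Lemma 2}
Let $(R,\phi)$ be the polar coordinates of a standard Gaussian vector in the plane. Thus $\phi$ is uniform and independent of $R$, and $E[R^2]=2$. We may take $X=\sigma_pR\sin(\phi+\theta/2)$ and $Y=\sigma_qR\sin(\phi-\theta/2)$, so that $XY=\frac12\sigma_p\sigma_qR^2(\cos\theta-\cos2\phi)$. Since $\cos 2\phi$ is distributed as the cosine of a uniform angle in $[0,\pi]$,
\[
E[(XY)^-]=\frac{\sigma_p\sigma_q}{\pi}\int_0^\theta(\cos s-\cos\theta)\,ds=\frac{\sigma_p\sigma_q}{\pi}(\sin\theta-\theta\cos\theta).
\]
Put $V:=|X|-|Y|$. Identity \eqref{eq:square} now gives $E[V^2]=\sigma_p^2+\sigma_q^2-2\rho_1\sigma_p\sigma_q$, so
\begin{equation}
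\sigma^2/m_{cv}=(1-b)E[V^2]+bd^2-\mu_0^2\ \ge\ bd^2.
\label{eq:ideal}
\end{equation}
The inequality holds because $\mu_0^2=(1-b)^2E[V]^2\le(1-b)E[V^2]$.

When $B=0$, we have $D=V$. When $B\ne0$, we use \eqref{eq:square} again to write $D^2=(X-Y)^2-Q$, where $Q:=4\big((X+W)(Y+W)\big)^-$ lies between $0$ and $(X-Y)^2$. Comparing with \eqref{eq:ideal},
\[
\sigma^2/m_{cv}-\Var(D)=E\big[Q\,\mathbf{1}_{\{B\ne0\}}\big]+\big(E[D]-\mu_0\big)\big(E[D]+\mu_0\big).
\]
If $B\ne0$, then $X+W$ and $Y+W$ can have opposite signs only when $|G|<\max(|X|,|Y|)$. This event has probability at most $2\tau$. By Cauchy--Schwarz, the first term on the right therefore lies between $0$ and $b\sqrt{3d^4\cdot2\tau}$. By \eqref{eq:mean} and \eqref{eq:triangle}, the second lies between $0$ and $bd\sqrt\tau\cdot2d$. As $\sqrt6+2<5$, their sum lies between $0$ and $5\sqrt\tau\,bd^2$, which is at most $5\sqrt\tau\,\sigma^2/m_{cv}$ by \eqref{eq:ideal}. $\blacksquare$

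\subsection{Proof of Theorem 1}
Let $\varrho_*:=E[\Delta\epsilon_{cv}]/\sqrt{\Var(\Delta\epsilon_{cv})}$. Since $5\sqrt\tau\le1/2$, Lemma 2 gives $\Var(D)\ge d^2/(2\kappa)$. By \eqref{eq:triangle} and Minkowski's inequality,
\[
E|D-E[D]|^3\le\big((2K_1)^{1/3}+K_1\big)^3d^3\le8d^3.
\]
Remark 1 with $s=-\varrho_*$ yields
\begin{equation}
\big|\Pr(\Delta\epsilon_{cv}\ge0)-F(\varrho_*)\big|\le\frac{4(2\kappa)^{3/2}}{\sqrt{m_{cv}}}\le\frac{12\kappa^{3/2}}{\sqrt{m_{cv}}}.
\label{eq:be}
\end{equation}
The two lemmas, together with $K_1>1/2$, show that $0\le\varrho\le\varrho_*\le c\varrho$, where
\[
c:=\frac{1+2b\sqrt\tau/(1-b)}{\sqrt{1-5\sqrt\tau}},\qquad
\log c\le\frac{2b\sqrt\tau}{1-b}+5\sqrt\tau\le\frac{5\sqrt\tau}{1-b}.
\]
Since $sF'(s)\le1/4$ for all $s\ge0$, the function $F$ is $\frac14$-Lipschitz in $\log s$. Hence
\[
0\le F(\varrho_*)-F(\varrho)\le\tfrac14\log c\le\frac{2\sqrt\tau}{1-b},
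\]
and this also holds when $\varrho=\varrho_*=0$. Adding it to \eqref{eq:be} proves \eqref{eq:main}. The assertions about $\kappa$ follow from \eqref{eq:sigma} and Lemma 2. $\blacksquare$

\subsection{Proof of Theorem 2}
The variable $\epsilon^p_{cv}/\mu_g$ is a sum of $m_{cv}$ independent copies of $r:=|X+BG|/\mu_g$. The hypotheses force $L\to\infty$, so
\[
\big|r-|B|\big|\le\frac{|X|+|G-\mu_g|}{\mu_g}\longrightarrow0\quad\text{in third mean}.
\]
Thus $E[r^3]$ stays bounded and $\Var(r)\to b(1-b)$, which is also the limit of $S^2/\mu_g^2$. Next, the symmetry of $X$ and the identity $|u|=u+2u^-$ give $E|X+BG|=M+2bE[(X+G)^-]$. Since $(X+G)/\mu_g$ is distributed as $1-Z/L$,
\[
0\le E[r]-M/\mu_g\le\frac{2}{L}E\big[Z\,\mathbf{1}_{\{Z>L\}}\big]=\frac{K_1}{L}e^{-L^2/2}=o\big(m_{cv}^{-1/2}\big).
\]
By Remark 1, $(\epsilon^p_{cv}-m_{cv}M)/(\sqrt{m_{cv}}\,S)$ converges in distribution to $\mathcal{N}(0,1)$. $\blacksquare$

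\section{Conclusion}
We have proved the ranking formula of \cite{GBR} for $\ell_1$ cross validation from two identities for absolute values, one integral of a cosine and the Berry--Esseen inequality. The folded Gaussian calculations are not needed, and no absolute value is dropped. The true mean and variance of the difference of CV errors differ from $\mu$ and $\sigma^2$ only by factors close to $1$. For this reason, the formula remains valid for nearly tied estimates and for any sufficiently large number of CV measurements.

\begin{thebibliography}{10}

\bibitem{Candes}
E.~J. Cand\`es and M.~B. Wakin, ``An introduction to compressive sampling,'' \emph{IEEE Signal Processing Magazine}, vol.~25, no.~2, pp.~21--30, 2008.

\bibitem{Boufounos}
P.~Boufounos, M.~F. Duarte and R.~G. Baraniuk, ``Sparse signal reconstruction from noisy compressive measurements using cross validation,'' in \emph{IEEE Workshop on Statistical Signal Processing}, 2007, pp.~299--303.

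\bibitem{Ward}
R.~Ward, ``Compressed sensing with cross validation,'' \emph{IEEE Transactions on Information Theory}, vol.~55, no.~12, pp.~5773--5782, 2009.

\bibitem{Zhang}
J.~Zhang, L.~Chen, P.~T. Boufounos and Y.~Gu, ``Cross validation in compressive sensing and its application of OMP-CV algorithm,'' arXiv:1602.06373, 2016.

\bibitem{GBR}
C.~Gurjarpadhye, S.~Bhatnagar and A.~Rajwade, ``Analyzing cross validation in compressed sensing with mixed Gaussian and impulse measurement noise with L1 errors,'' arXiv:2102.10165, 2021.

\bibitem{Nabeya}
S.~Nabeya, ``Absolute moments in 2-dimensional normal distribution,'' \emph{Annals of the Institute of Statistical Mathematics}, vol.~3, no.~1, 1951.

\bibitem{Wellner}
J.~A. Wellner and R.~T. Smythe, ``Computing the covariance of two Brownian area integrals,'' \emph{Statistica Neerlandica}, vol.~56, 2002.

\bibitem{Pesme}
S.~Pesme and N.~Flammarion, ``Online robust regression via SGD on the $\ell_1$ loss,'' arXiv:2007.00399, 2020.

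\bibitem{Tyurin}
I.~Tyurin, ``New estimates of the convergence rate in the Lyapunov theorem,'' arXiv:0912.0726, 2009.

\bibitem{Shevtsova}
I.~G. Shevtsova, ``On the absolute constants in the Berry--Esseen inequality and its structural and nonuniform improvements,'' \emph{Informatika i Ee Primeneniya}, vol.~7, no.~1, pp.~124--125, 2013.

\end{thebibliography}
\end{document}
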